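\documentclass[10pt]{article}
\usepackage[a4paper,margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\Can}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Threshold-indexability of restless bandits without the third PCL condition:\\
the critical discount factors $1/2$ and $1/\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

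\begin{document}
\maketitle

\begin{abstract}
The partial conservation law (PCL) method proves Whittle indexability of a
real-state restless bandit project from three conditions on threshold policies:
positive marginal resource, a continuous nondecreasing marginal productivity
(MP) index, and an integral identity. This paper determines when the identity
can be dropped, for discrete-time projects on a compact interval with continuous
reward and resource functions and weakly continuous transitions. When the
marginal resource is positive everywhere, the first two conditions imply the
third, and hence threshold-indexability, for all such projects exactly when the
discount factor satisfies $\beta<1/\sqrt2$. For each $\beta\ge1/\sqrt2$ we
construct a project with positive marginal work and a continuous, strictly
increasing MP index that is neither indexable nor thresholdable. If exceptional
states, where the diagonal marginal resource vanishes, are admitted together
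with a general resource function, the exact range is $\beta\le1/2$. Under the
long-run average criterion with a Doeblin constant $\delta$, the corresponding
ranges are $\delta>1-1/\sqrt2$ and $\delta\ge1/2$. Outside them,
threshold-indexability can fail even when the Radon--Nikodym form of the identity
holds, so that form cannot replace the integration-by-parts form.
\end{abstract}

\section{Introduction}
\label{s:intro}

\subsection{Restless bandits and the PCL-indexability conditions}

Whittle's policy \cite{whittle} for restless bandits ranks projects by a critical
resource price attached to the current state of each. A project for which this
price is well defined is called indexable. When the state is a real number, one
also wants each single-project price problem to be solved by a threshold policy.
A project with both properties is \emph{threshold-indexable}.

Ni\~no-Mora's partial conservation law (PCL) approach verifies the two properties
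together. It was developed for discrete states in \cite{nm01,nm02,nm06}, for
discounted real-state projects in \cite{nm20}, and for general performance
criteria in \cite{nm26}. It has three conditions. Condition (PCLI1) asks that the
marginal resource metric of threshold policies be positive; in \cite{nm26} it may
vanish on the diagonal at certain \emph{exceptional states}. Condition (PCLI2)
asks that the marginal productivity (MP) index be continuous and nondecreasing.
The third condition is an integral identity, which \cite{nm26} splits into a
Radon--Nikodym form (PCLI3a) and an integration-by-parts form (PCLI3b). The main
theorem of \cite{nm26} says that, given (PCLI1) and (PCLI3b),
threshold-indexability is equivalent to (PCLI2).

\subsection{The status of the third condition}

The finite-state theory needs no third condition. On an interval, it has been
derived from the first two under further hypotheses, for example that the
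resource metric is piecewise constant in the threshold \cite[\S10]{nm20}. That
route is followed in the treatment-adherence model of \cite{nmpg}. Dance and
Silander \cite{ds} prove the condition separately for Kalman-filter bandits, and
\cite{nm26} checks it model by model under the average criterion.

This record suggests that the condition could be removed whenever the model data
are continuous. A second natural guess is that (PCLI3a) could replace (PCLI3b),
as it can under discounting. We know of no earlier result that decides either
question. Both guesses are false, and the range in which the first is true can be
found exactly.

\subsection{Two critical discount factors}

We consider \emph{Feller projects}. These evolve in discrete time on a compact
interval, with continuous reward $r$ and resource consumption $c$ and with weakly
continuous transition kernels. The table shows whether (PCLI1) and (PCLI2) imply
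threshold-indexability for every Feller project of the given class and discount
factor $\beta$. The answers are the same for the question whether they imply the
third condition.

\begin{center}
\begin{tabular}{lccc}
\hline
Class of Feller projects & $\beta\le1/2$ & $1/2<\beta<1/\sqrt2$ & $\beta\ge1/\sqrt2$\\
\hline
No exceptional states, any $c$ & yes & yes & no\\
Exceptional states allowed, $c(x,a)=a$ & yes & yes & no\\
Exceptional states allowed, any $c$ & yes & no & no\\
\hline
\end{tabular}
\end{center}

The positive entries are Theorem~\ref{t:pos}. They need no structural hypothesis
on the threshold metrics. The negative entries are Theorems~\ref{t:exc}
and~\ref{t:crit}. In the latter, the resource is time, there are no exceptional
states, and the MP index is any prescribed continuous, strictly increasing
function. Nevertheless the project has no Whittle index and is not thresholdable.
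Thus the third condition cannot be deleted from the theorems of \cite{nm20,nm26}.
The last row shows that admitting exceptional states lowers the critical
discount factor.

\subsection{Long-run average extension}

Suppose that all transition laws dominate $\delta\nu$, for one probability
measure $\nu$. Then the same table holds under the long-run average criterion,
with $1-\delta$ in place of $\beta$ (Theorems~\ref{t:avgpos} and~\ref{t:avgneg}).
The counterexamples can now be made to satisfy (PCLI3a). In the main one, no
threshold policy attains the optimal average net reward at any price in the range
of the MP index. So the separation of (PCLI3a) from (PCLI3b) in \cite{nm26} is
necessary.

\subsection{Tools and paper organization}

We show that the third condition can fail precisely when the dynamics admit a
nontrivial reward whose diagonal marginal metric is zero. Such a reward exists
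when the trajectory can locate the threshold faster than discounting attenuates
the result. A binary search achieves this for $\beta>1/2$. Marginal-resource
positivity slows the search, and the best compatible search becomes fast enough
at $\beta=1/\sqrt2$.

Several ingredients come from elsewhere. The potential function in the positive
result is the classical trapezoidal density of the Bernoulli convolution with
parameter $1/\sqrt2$ \cite{wintner,pss}. Its use is suggested by the link between
such densities and the number of expansions in a noninteger base \cite{kempton}.
The main counterexample opens points into intervals, as in Denjoy's construction
\cite{denjoy}. The reduction of average to discounted problems under a
minorization condition goes back to Ross \cite{ross}. The proofs use only
standard dynamic programming \cite{hl} and the theorem of \cite{nm26} restated as
Theorem~\ref{t:nm}.

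Section~\ref{s:frame} sets up the metrics and the reduction.
Section~\ref{s:pos} proves the discounted verification theorem, and
Section~\ref{s:avg} transfers it to the average criterion.
Section~\ref{s:ex} constructs the counterexamples, and Section~\ref{s:concl}
concludes.

\section{Performance metrics and null rewards}
\label{s:frame}

\subsection{Feller projects and price problems}

Let $\X=[\ell,u]$ be a compact interval with $\ell<u$. In state $x$, action
$a\in\{0,1\}$ earns $r(x,a)$, consumes $c(x,a)$, and draws the next state from
$\kappa^a_x$. Write $(\K^ah)(x)\triangleq\int h\dd\kappa^a_x$ and
$\Delta_\kappa\triangleq\K^1-\K^0$. The project is \emph{Feller} if $r(\cdot,a)$
and $c(\cdot,a)$ are continuous and each $\K^a$ preserves continuity. In
Sections~\ref{s:frame} and~\ref{s:pos} the project is Feller, with discount
factor $\beta\in(0,1)$.

For a bounded Borel function $q(x,a)$ and a stationary deterministic (SD) policy
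$\pi$, put
\[
J^q(x,\pi)\triangleq\E^\pi_x\sum_{t\ge0}\beta^tq(X_t,A_t),\qquad
j^q(x,\pi)\triangleq q(x,1)-q(x,0)+\beta\Delta_\kappa J^q(\cdot,\pi)(x).
\]
The function $J^q(\cdot,\pi)$ is the unique bounded solution of the
\emph{evaluation equation} $h(x)=q(x,\pi(x))+\beta\K^{\pi(x)}h(x)$. This remains
true on any Borel set of states that is closed under both actions. Subtracting
two evaluation equations and iterating gives
\begin{equation}
\label{e:comp}
J^q(x,\pi')-J^q(x,\pi)
=\E^{\pi'}_x\sum_{t\ge0}\beta^t\bigl(\pi'(X_t)-\pi(X_t)\bigr)\,j^q(X_t,\pi).
\end{equation}

For $z\in\R$, the \emph{$z$-policy} takes action $a_z(x)\triangleq\ind_{\{x>z\}}$,
and the \emph{$z^-$-policy} takes action $\ind_{\{x\ge z\}}$. Their metrics are
written $J^q_x(z)$, $j^q_x(z)$ and $J^q_x(z^-)$, $j^q_x(z^-)$. As in \cite{nm26},
\[
F\triangleq J^r,\qquad G\triangleq J^c,\qquad f\triangleq j^r,\qquad g\triangleq j^c .
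\]

Let $V^*_\lambda$ be the optimal value function for the net reward
$r_\lambda\triangleq r-\lambda c$, and put
\[
v^*_\lambda(x)\triangleq r_\lambda(x,1)-r_\lambda(x,0)+\beta\Delta_\kappa V^*_\lambda(x).
\]
The project is \emph{indexable}, with Whittle index $\lambda^*\colon\X\to\R$, if
$\sgn v^*_\lambda(x)=\sgn(\lambda^*(x)-\lambda)$ for all $x$ and $\lambda$. It is
\emph{thresholdable} if for each $\lambda$ there is $z\in\R$ such that
$v^*_\lambda(x)\le0$ for $x\le z$ and $v^*_\lambda(x)\ge0$ for $x\ge z$. It is
\emph{threshold-indexable} if it is both.

\subsection{PCL-indexability conditions}

A continuous nondecreasing function $m$ on $\X$ is extended to $\R$ by its
endpoint values. Integrals $\int_z^x\cdot\dd m$ are oriented. Since $\mathrm dm$
has no atoms, their endpoints are immaterial. The conditions of
\cite[Definition~4]{nm26} then read as follows, for a Borel set $\X_{\rm exc}$ of
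exceptional states.

\begin{description}[leftmargin=2.2cm,style=nextline,font=\normalfont]
\item[(PCLI1)] $g_x(z)>0$ for all $x\in\X$ and $z\in\R$, except that
$g_x(x)=f_x(x)=0$ for $x\in\X_{\rm exc}$.
\item[(PCLI2)] There is a continuous nondecreasing $m$ on $\X$, the \emph{MP
index}, with $m(x)=f_x(x)/g_x(x)$ for $x\notin\X_{\rm exc}$.
\item[(PCLI3a)] $F_x(z_2)-F_x(z_1)=\int_{(z_1,z_2]}m\dd G_x$ for all $x$ and $z_1<z_2$.
\item[(PCLI3b)] $f_x(z)-m(z)g_x(z)=\int_z^xg_x\dd m$ for all $x$ and $z$.
\end{description}

\begin{theorem}[Ni\~no-Mora {\cite[Theorem~3.6]{nm26}}]
\label{t:nm}
Let a discounted Feller project satisfy \textup{(PCLI1)}.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If \textup{(PCLI2)} and \textup{(PCLI3b)} hold, then the project is
threshold-indexable with Whittle index $m$.
\item If the project is threshold-indexable, then \textup{(PCLI2)} holds with $m$
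equal to the Whittle index.
\end{enumerate}
\end{theorem}

The cited theorem has two standing assumptions. One is the characterization of
optimal actions by the optimality equation, which is standard here. The other is
the regularity of the marginal metrics, which is part of the next lemma.

\subsection{Regularity of threshold metrics}

We write $g\ge0$ if $g_x(z)\ge0$ for all $x$ and $z$. The following facts are
close to those in \cite{nm20}. We prove them because exceptional states are
allowed here.

\begin{lemma}[Regularity]
\label{l:reg}
Let $q(\cdot,a)$ be continuous for $a=0,1$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item The maps $J^q_x$ and $j^q_x$ are right-continuous, with left limits
$J^q_x(z^-)$ and $j^q_x(z^-)$.
\item If $g\ge0$, then $G_x$ is nonincreasing. Moreover, for $z\in\X$, the map
$x\mapsto G_x(z)$ is lower semicontinuous and $x\mapsto G_x(z^-)$ is upper
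semicontinuous.
\item If $z\in\X$ and $j^q_z(z)=0$, then $\sup_x|J^q_x(y)-J^q_x(z)|\to0$ as $y\to z$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{e:comp},
\begin{align*}
J^q_x(z)-J^q_x(y)&=\E^z_x\sum_t\beta^t\ind_{\{z<X_t\le y\}}\,j^q_{X_t}(y),&&y>z,\\
J^q_x(z^-)-J^q_x(y)&=-\E^{z^-}_x\sum_t\beta^t\ind_{\{y<X_t<z\}}\,j^q_{X_t}(y),&&y<z.
\end{align*}
The function $j^q$ is bounded, and the laws on the right do not depend on $y$.
Dominated convergence gives (a) for $J^q$, and then for $j^q$. The first line with
$q=c$ shows that $G_x$ is nonincreasing when $g\ge0$.

Fix $z\in\X$. Allow only action $0$ below $z$, only action $1$ above $z$, and both
actions at $z$. Let $T^+h$ and $T^-h$ be the maximum and minimum of
$q(x,a)+\beta\K^ah(x)$ over the allowed actions. Both operators are sup-norm
contractions. Each action is allowed on a closed set, and each $\K^a$ preserves
upper and lower semicontinuity of bounded functions. Hence $T^+$ preserves upper
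semicontinuity and $T^-$ preserves lower semicontinuity. Their fixed points have
the same properties.

Now $J^q_\cdot(z)$ is the fixed point of $T^-$ if $j^q_z(z)\ge0$, and of $T^+$ if
$j^q_z(z)\le0$. Likewise $J^q_\cdot(z^-)$ is the fixed point of $T^+$ if
$j^q_z(z^-)\ge0$. With $q=c$, and using (a), this proves the rest of (b).

In (c), $J^q_\cdot(z)$ is fixed by both operators and so is continuous. Thus
$x\mapsto j^q_x(z)$ is continuous and vanishes at $z$. By \eqref{e:comp},
\[
|J^q_x(y)-J^q_x(z)|\le\frac1{1-\beta}\sup_{|x'-z|\le|y-z|}|j^q_{x'}(z)|,
\]
which tends to zero as $y\to z$.
\end{proof}

\subsection{Reduction to null rewards}

\begin{definition}[Null reward]
A function $q(x,a)$, continuous in $x$, is a \emph{null reward} if $j^q_x(x)=0$
for all $x\in\X$. It is \emph{trivial} if $j^q_x(z)=0$ for all $x$ and $z$.
\end{definition}

A null reward is trivial iff $J^q_x(z)$ does not depend on $z$. One direction
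follows from \eqref{e:comp}. Conversely, if $J^q_x(z)$ does not depend on $z$,
then $j^q_x(z)=j^q_x(x)=0$.

\begin{proposition}[Canonical reward]
\label{p:canon}
Suppose $g\ge0$, and let $m$ be continuous and nondecreasing. Then
\[
r_m(x,a)\triangleq m(u)c(x,a)-a\int_x^ug_x\dd m
\]
is continuous in $x$, and
\begin{equation}
\label{e:canon}
J^{r_m}_x(z)=m(z)G_x(z)+\int_z^uG_x\dd m,\qquad
j^{r_m}_x(z)=m(z)g_x(z)+\int_z^xg_x\dd m .
\end{equation}
If the project satisfies \textup{(PCLI1)} and \textup{(PCLI2)} with MP index $m$,
then $r-r_m$ is a null reward. In that case each of \textup{(PCLI3a)} and
\textup{(PCLI3b)} holds iff this null reward is trivial.
\end{proposition}

\begin{proof}
Put $U_z(x)\triangleq\int_z^uG_x(y)\dd m(y)$. Since $G_x$ has countably many
jumps, $G_x(y)$ may be replaced here by $G_x(y^-)$. Lemma~\ref{l:reg}(b) and
Fatou's lemma show that $U_z$ is both lower and upper semicontinuous. Also,
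$z\mapsto U_z$ is continuous in the sup norm. Hence
\[
\int_x^ug_x\dd m=\bigl(c(x,1)-c(x,0)\bigr)\bigl(m(u)-m(x)\bigr)+\beta\Delta_\kappa U_x(x)
\]
is continuous in $x$.

Fix $z$ and put $a=a_z(x)$. For $y\ge z$,
\[
G_x(y)=c(x,a)+\beta\K^aG_\cdot(y)(x)-a\ind_{\{y\ge x\}}g_x(y).
\]
Integrate in $y$ against $m(z)\delta_z+\ind_{(z,\infty)}\mathrm dm$, which has
total mass $m(u)$. The result says that $m(z)G_x(z)+U_z(x)$ solves the evaluation
equation of $r_m$. This is the first formula in \eqref{e:canon}, and the second
follows from the definition of $j^{r_m}$.

Put $q=r-r_m$. Conditions (PCLI1) and (PCLI2) give $f_x(x)=m(x)g_x(x)$ at every
state, so $q$ is null. By \eqref{e:canon}, condition (PCLI3b) says that
$j^q\equiv0$. Integration by parts gives $\mathrm dJ^{r_m}_x=m\dd G_x$. Hence
(PCLI3a) says that $J^q_x$ is constant for every $x$.
\end{proof}

That (PCLI3a) yields (PCLI3b) under discounting is already in \cite{nm20}. What we
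need from Proposition~\ref{p:canon} is that redundancy of the third condition is
a linear question about null rewards.

\section{A verification theorem without the third condition}
\label{s:pos}

Throughout this section $q$ is a null reward and $W\triangleq J^q$. For a
threshold metric $H$, write $H_x[z_1,z_2]\triangleq H_x(z_2)-H_x(z_1)$.

\subsection{The splitting recursion}

By Lemma~\ref{l:reg}(c), the map $z\mapsto W_\cdot(z)$ is continuous in the sup
norm. It is constant on each side of $\X$, so it is uniformly continuous. By
continuity, the active evaluation equation for $W_x(z)$ holds for all $z\le x$.
The passive one holds for all $z\ge x$. Therefore, for $z_1<z_2$,
\begin{equation}
\label{e:split}
W_x[z_1,z_2]=
\begin{cases}
\beta\K^0W_\cdot[z_1,z_2](x),&x\le z_1,\\
\beta\K^1W_\cdot[z_1,z_2](x),&x\ge z_2,\\
\beta\K^1W_\cdot[z_1,x](x)+\beta\K^0W_\cdot[x,z_2](x),&z_1<x<z_2.
\end{cases}
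\end{equation}
Each step costs a factor $\beta$ but may cut one interval into two.

\begin{proposition}
\label{p:half}
If $\beta\le1/2$, then every null reward is trivial.
\end{proposition}

\begin{proof}
Fix $d>0$, and let $\omega$ be the supremum of $|W_x[I]|$ over all states $x$ and
intervals $I$ of length at most $d$. For $N\ge1$, let $S_N$ be the supremum of
$\sum_I|W_x[I]|$ over all states and all families of at most $N$ nonoverlapping
such intervals. We claim that, for every $n\ge0$,
\[
S_N\le\omega\bigl(\beta^n(N-1)+(2\beta)^n\bigr),\qquad N\ge1 .
\]
This is clear for $n=0$. Cutting a family at $x$ leaves at most $N_1$ intervals on
the left and at most $N_0$ on the right, where $N_0,N_1\ge1$ and
$N_0+N_1\le N+1$. By \eqref{e:split}, the sum for this family is at most
$\beta(S_{N_0}+S_{N_1})$. This gives the induction step.

Letting $n\to\infty$ yields $S_N\le\omega$. Subdividing an arbitrary interval now
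gives $|W_x[z_1,z_2]|\le\omega$. Finally, $\omega\to0$ as $d\to0$.
\end{proof}

\subsection{A potential function and a local work metric}

Beyond $\beta=1/2$, we use the monotonicity of $G_x$ to limit repeated cutting.
For $\beta<1/\sqrt2$, define
\[
\alpha\triangleq\sqrt2-1,\qquad\eta\triangleq1-\sqrt2\,\beta,\qquad
\theta\triangleq1-\tfrac12(1-\beta)\eta,\qquad
\Psi(h)\triangleq\eta+\min\{h,1-h,\alpha\}.
\]
The function $\Psi$ is concave on $[0,1]$, with $0<\eta\le\Psi<2$. Also $0<\theta<1$.

\begin{lemma}[Trapezoid inequalities]
\label{l:trap}
Let $\beta<1/\sqrt2$ and $e,h,h_0,h_1\in[0,1]$. Put $p_0=\beta h_0$ and
$p_1=1-\beta+\beta h_1$. Then
\begin{align}
\label{e:trap1}
\beta\Psi(h)&\le\theta\,\Psi\bigl((1-\beta)e+\beta h\bigr),\\
\label{e:trap2}
\beta\Psi(h_0)+\beta\Psi(h_1)&\le\theta\,\Psi(p_1)+|p_1-p_0|-(1-\beta)\eta .
\end{align}
\end{lemma}

\begin{proof}
Since $\Psi<2$, we have $\Psi-(1-\beta)\eta\le\theta\Psi$. Concavity gives
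$\Psi((1-\beta)e+\beta h)\ge(1-\beta)\eta+\beta\Psi(h)$, and \eqref{e:trap1} follows.

Let $\Psi_0=\Psi-\eta$. Then $\beta\Psi_0(h_0)\le\min\{\beta-p_0,\beta\alpha\}$
and $\beta\Psi_0(h_1)\le\min\{p_1-1+\beta,\beta\alpha\}$. As
$\beta(1+\alpha)=1-\eta$, the sum of the two left sides is bounded by each of
\begin{align*}
\beta\alpha+(p_1-1+\beta)&=p_1-\eta,\\
(\beta-p_0)+\beta\alpha&=(1-p_1)-\eta+(p_1-p_0),\\
(\beta-p_0)+(p_1-1+\beta)&=\alpha-\sqrt2\,\eta+(p_1-p_0).
\end{align*}
So it is at most $\Psi_0(p_1)-\eta+|p_1-p_0|$. Adding $2\beta\eta$ bounds the left
side of \eqref{e:trap2} by $\Psi(p_1)-2(1-\beta)\eta+|p_1-p_0|$, which suffices.
\end{proof}

The next lemma replaces a general resource, near a given threshold, by time spent
active near that threshold.

\begin{lemma}[Local work metric]
\label{l:local}
Let $z\in\X$, and suppose that $g_z(z)>0$ or that $c(x,a)\equiv a$. There are a
constant $k>0$ and a continuous $\chi\colon\X\to[0,1]$, equal to $1$ near $z$,
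such that $H\triangleq(1-\beta)J^{a\chi}$ satisfies
\[
\sup_x\bigl|H_x[z_1,z_2]-kG_x[z_1,z_2]\bigr|\to0\qquad\text{as }z_1,z_2\to z .
\]
Here $a\chi$ denotes the function $(x,a)\mapsto a\chi(x)$.
\end{lemma}

\begin{proof}
If $c(x,a)\equiv a$, take $\chi\equiv1$ and $k=1-\beta$. Otherwise, take
continuous cutoffs $\chi_n$ with values in $[0,1]$, equal to $1$ near $z$, whose
supports shrink to $\{z\}$. The $z$-policy is passive at $z$, so
$a_z(x)\chi_n(x)\to0$ for every $x$. By dominated convergence,
$j^{a\chi_n}_z(z)\to1$. Fix $\chi=\chi_n$ with $j^{a\chi}_z(z)>0$, and put
$\gamma=g_z(z)/j^{a\chi}_z(z)>0$. Then Lemma~\ref{l:reg}(c) applies to
$c-\gamma a\chi$, which gives the claim with $k=(1-\beta)/\gamma$.
\end{proof}

\subsection{Verification and characterization theorem}

\begin{proposition}
\label{p:root}
Let $\beta<1/\sqrt2$ and $g\ge0$. Suppose that $g_z(z)>0$ for all $z\in\X$, or
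that $c(x,a)\equiv a$. Then every null reward is trivial.
\end{proposition}

\begin{proof}
Fix $z\in\X$, and take $k,\chi,H$ from Lemma~\ref{l:local}. Note that $0\le H\le1$.
Let $U$ be an open interval containing $z$, so small that $\chi=1$ on $U\cap\X$ and
\begin{equation}
\label{e:HG}
|H_x[z_1,z_2]|\le k\,|G_x[z_1,z_2]|+(1-\beta)\eta,\qquad x\in\X,\ z_1,z_2\in U.
\end{equation}
Let $\omega_U$ be the supremum of $|W_x[z_1,z_2]|$ over the same range. Put
\[
\Gamma_x(z_1,z_2)\triangleq G_x(z_1)-G_x(z_2^-)\ge0,\qquad
e_n\triangleq\theta^n\omega_U/\eta,\qquad L_n\triangleq k\sum_{i<n}e_i .
\]
We prove by induction on $n$ that, for all $x\in\X$ and all $z_1<z_2$ in $U$,
\begin{equation}
\label{e:ind}
|W_x[z_1,z_2]|\le e_n\Psi\bigl(H_x(z_1)\bigr)+L_n\Gamma_x(z_1,z_2).
\end{equation}
The case $n=0$ holds because $\Psi\ge\eta$. Assume \eqref{e:ind} for $n$.

Suppose first that $x\notin(z_1,z_2)$. All thresholds in $[z_1,z_2)$ then prescribe
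the same action $a$ at $x$. Hence
$\Gamma_x(z_1,z_2)=\beta\K^a\Gamma_\cdot(z_1,z_2)(x)$, and
$H_x(z_1)=(1-\beta)a\chi(x)+\beta h$ with $h=\K^aH_\cdot(z_1)(x)$. By
\eqref{e:split}, Jensen's inequality and \eqref{e:trap1},
\[
|W_x[z_1,z_2]|\le e_n\beta\Psi(h)+L_n\Gamma_x(z_1,z_2)
\le e_{n+1}\Psi\bigl(H_x(z_1)\bigr)+L_n\Gamma_x(z_1,z_2).
\]

Suppose next that $z_1<x<z_2$. Put $h_1=\K^1H_\cdot(z_1)(x)$ and
$h_0=\K^0H_\cdot(x)(x)$. Since $\chi(x)=1$, the numbers in Lemma~\ref{l:trap} are
$p_1=H_x(z_1)$ and $p_0=H_x(x)$. By \eqref{e:HG} and monotonicity of $G_x$,
\[
|p_1-p_0|\le k\Gamma_x(z_1,z_2)+(1-\beta)\eta .
\]
Monotonicity also gives
\begin{align*}
\beta\K^1\Gamma_\cdot(z_1,x)(x)+\beta\K^0\Gamma_\cdot(x,z_2)(x)
&=G_x(z_1)-G_x(x^-)+G_x(x)-G_x(z_2^-)\\
&\le\Gamma_x(z_1,z_2).
\end{align*}
By \eqref{e:split}, Jensen's inequality and \eqref{e:trap2},
\[
|W_x[z_1,z_2]|\le e_n\beta\bigl(\Psi(h_0)+\Psi(h_1)\bigr)+L_n\Gamma_x(z_1,z_2)
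\le e_{n+1}\Psi(p_1)+L_{n+1}\Gamma_x(z_1,z_2).
\]
This completes the induction.

Letting $n\to\infty$ in \eqref{e:ind} gives
\[
|W_x[z_1,z_2]|\le\frac{k\,\omega_U}{\eta(1-\theta)}\bigl(G_x(z_1)-G_x(z_2)\bigr),
\qquad z_1<z_2\text{ in }U .
\]
As $U$ shrinks to $z$, the constant $k$ stays fixed and $\omega_U\to0$. So, given
$\varepsilon>0$, every $z\in\X$ has a neighborhood on which
$|W_x[z_1,z_2]|\le\varepsilon(G_x(z_1)-G_x(z_2))$. This is also true for
$z\notin\X$, where $W_x$ is locally constant. Subdividing a compact interval
finely enough and adding extends the inequality to all $z_1<z_2$. Since
$\varepsilon$ is arbitrary, $W_x$ is constant.
\end{proof}

\begin{theorem}[Verification without the third condition]
\label{t:pos}
Let a $\beta$-discounted Feller project satisfy \textup{(PCLI1)}. Assume one of
the following:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $\beta\le1/2$;
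\item $\beta<1/\sqrt2$, and there are no exceptional states or $c(x,a)\equiv a$.
\end{enumerate}
Then the project is threshold-indexable iff \textup{(PCLI2)} holds. In that case
\textup{(PCLI3a)} and \textup{(PCLI3b)} hold, and the Whittle index is the MP index.
\end{theorem}

\begin{proof}
Assume (PCLI2). By Proposition~\ref{p:canon}, $r-r_m$ is a null reward. It is
trivial by Proposition~\ref{p:half} or~\ref{p:root}. Hence (PCLI3a) and (PCLI3b)
hold, and Theorem~\ref{t:nm}(a) applies. The converse is Theorem~\ref{t:nm}(b).
\end{proof}

\begin{remark}[Why $1/\sqrt2$ appears]
Let $s=1/\sqrt2$, and let $A_0,A_1,\dots$ be fair coin tosses. Separating even and
odd times writes $(1-s)\sum_ts^tA_t$ as a sum of two independent uniform
variables. Its density is proportional to $\min\{h,1-h,\alpha\}$. At $\beta=s$,
the self-similarity of this density says that a cut with $p_0=p_1$ exactly
conserves the potential. For $\beta<s$ it loses a fixed amount. In
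Section~\ref{s:crit} we exploit the remaining term $|p_1-p_0|$ of \eqref{e:trap2}
to obtain a counterexample at $\beta=s$ itself.
\end{remark}

\section{Transfer to the long-run average criterion}
\label{s:avg}

For $\delta\in(0,1)$, call a project \emph{$\delta$-minorized} if there is a
probability measure $\nu$ with $\kappa^a_x\ge\delta\nu$ for all $x$ and $a$. We use
the average-criterion definitions of \cite[\S4]{nm26}. Thus $F(z)$ and $G(z)$ are
the gains of the $z$-policy. The metrics $f$ and $g$ are formed from its bias
functions, and $v^*_\lambda$ is formed from the bias in the average optimality
equation. Indexability and thresholdability are defined through $v^*_\lambda$ as
before. By the next lemma, bounded biases exist and are unique up to additive
constants.

\begin{lemma}[Restarts]
\label{l:restart}
Let $0<\beta<\beta'\le1$, let $\nu$ be a probability measure, and put
\[
\kappa'^{\,a}_x\triangleq(\beta/\beta')\,\kappa^a_x+(1-\beta/\beta')\,\nu .
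\]
Consider the project $(\kappa',r,c)$ with discount factor $\beta'$, or with the
average criterion if $\beta'=1$. It has the same $f$, $g$ and $v^*_\lambda$ as the
$\beta$-discounted project $(\kappa,r,c)$. If $\beta'=1$, the gain of an SD policy
$\pi$ for a one-period function $q$ is $(1-\beta)\int J^q(x,\pi)\,\nu(\mathrm dx)$,
where $J^q$ refers to the $\beta$-discounted project.
\end{lemma}

\begin{proof}
We have $\beta'\K'^{\,a}h=\beta\K^ah+(\beta'-\beta)\nu(h)$, and the last term
depends on neither state nor action. Let $h$ solve an evaluation or optimality
equation for $(\kappa,\beta)$. If $\beta'<1$, then
$h+(\beta'-\beta)\nu(h)/(1-\beta')$ solves the corresponding equation for
$(\kappa',\beta')$. If $\beta'=1$, then $h$ is a bias with gain $(1-\beta)\nu(h)$.
Any other bounded bias solves the $\beta$-discounted equation up to a constant
term, so it differs from $h$ by a constant. Constants cancel from the differences
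between actions.
\end{proof}

\begin{theorem}[Average-criterion verification]
\label{t:avgpos}
Let a $\delta$-minorized Feller project satisfy \textup{(PCLI1)} under the average
criterion. Assume that $\delta\ge1/2$, or else that $\delta>1-1/\sqrt2$ and either
there are no exceptional states or $c(x,a)\equiv a$. Then the project is
threshold-indexable iff \textup{(PCLI2)} holds. In that case \textup{(PCLI3a)} and
\textup{(PCLI3b)} hold, and the Whittle index is the MP index.
\end{theorem}

\begin{proof}
The kernels $(\kappa^a_x-\delta\nu)/(1-\delta)$ define a Feller project. Apply
Theorem~\ref{t:pos} to it with $\beta=1-\delta$, and use Lemma~\ref{l:restart}.
This gives every claim except (PCLI3a). In the discounted project,
$F_x(z)-m(z)G_x(z)-\int_z^uG_x\dd m$ does not depend on $z$. Integration against
$\delta\nu$ gives the same statement for the gains. Integration by parts then gives
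(PCLI3a).
\end{proof}

\section{Counterexamples}
\label{s:ex}

\subsection{Interpolating a tree of states}
\label{s:interp}

Both constructions use countably many disjoint open intervals $I\subset\X$. Each
has a midpoint, called its \emph{node}, and two probability measures
$\hat\kappa^0_I,\hat\kappa^1_I$. It also has a tent function
$\psi_I\colon\X\to[0,1]$, which vanishes outside $I$ and peaks at the node. Put
\begin{equation}
\label{e:interp}
\kappa^a_x=(1-\psi_I(x))\,\delta_x+\psi_I(x)\,\hat\kappa^a_I\quad(x\in I),
\qquad\kappa^a_x=\delta_x\quad\text{at all other states}.
\end{equation}
We call those other states \emph{absorbing}. For $x\in I$,
\begin{equation}
\label{e:interpdiff}
\Delta_\kappa h(x)=\psi_I(x)\bigl(\hat\kappa^1_I(h)-\hat\kappa^0_I(h)\bigr).
\end{equation}

Suppose that the diameter of
$I\cup\operatorname{supp}\hat\kappa^0_I\cup\operatorname{supp}\hat\kappa^1_I$
tends to zero along the family. Then the kernels are weakly continuous. Indeed,
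for continuous $h$, the function $\K^ah-h=\sum_I\psi_I\cdot(\hat\kappa^a_I(h)-h)$
is a sum of continuous functions that are nonzero on disjoint sets and whose norms
tend to zero. For the same reason, $w(x,a)=a\sum_Iw_I\psi_I(x)$ is continuous
whenever $w_I\to0$.

Nodes are indexed by binary words $i$, with length $|i|$. The child $i1$ lies to
the left of $i$ and the child $i0$ to its right. Under a threshold policy, the
state therefore moves toward the threshold.

\subsection{Exceptional states and discount factors above \texorpdfstring{$1/2$}{1/2}}

\begin{theorem}
\label{t:exc}
For every $\beta\in(1/2,1)$ there is a Feller project with $0=c(x,0)<c(x,1)$ that
satisfies \textup{(PCLI1)}, with a Cantor set of exceptional states, and
\textup{(PCLI2)}, with $m\equiv0$. It is not threshold-indexable, and it violates
\textup{(PCLI3a)} and \textup{(PCLI3b)}.
\end{theorem}

\begin{proof}
\emph{A binary search.} Fix $b\in(1/2,\beta)$ and let $\X=[-1,2]$. Let
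$\Can\subset[0,1]$ be the middle-thirds Cantor set, with its natural probability
measure $\sigma$. Put $C_\varnothing=[0,1]$, and let $C_{i1}$ and $C_{i0}$ be the
left and right closed thirds of $C_i$. For $|i|=t$, the midpoint $x_i$ of $C_i$ has
distance $d_t=3^{-t}/6$ from $\Can$. Use \eqref{e:interp} with
\[
I_i=(x_i-d_t/2,\ x_i+d_t/2),\qquad\psi_i(x_i)=1,\qquad\hat\kappa^a_i=\delta_{x_{ia}} .
\]
Give this auxiliary project the discount factor $b$ and the resource
$\tilde c(x,a)=a\dist(x,\Can)$. We mark its kernels and metrics with tildes.

At absorbing states, $\tilde g_x(z)=\dist(x,\Can)$. For $x\in I_i$,
\eqref{e:interpdiff} gives
\[
\tilde g_x(z)\ge d_t/2-\sum_{n\ge1}b^nd_{t+n}>0 .
\]
So $\tilde g_x(z)$ is positive for $x\notin\Can$ and zero for $x\in\Can$.

Let $w(x,a)=a\,\psi_i(x)\,b^{-t}\sigma(C_{i0})$ on $I_i$, and let $w=0$ elsewhere.
It is continuous, because $\sigma(C_i)=2^{-t}$ and $2b>1$. The evaluation equation
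shows that $\tilde J^w$ vanishes at absorbing states and that
$\tilde J^w_{x_i}(z)=b^{-t}\sigma(C_i\cap(z,\infty))$. Hence $\tilde\jmath^{\,w}$
vanishes at absorbing states, while
\[
\tilde\jmath^{\,w}_x(z)=\psi_i(x)\,b^{-t}
\bigl[\sigma(C_{i0}\cap(-\infty,z])+\sigma(C_{i1}\cap(z,\infty))\bigr],\qquad x\in I_i .
\]
This is zero at $z=x$, but not identically zero. So $w$ is a nontrivial null reward.

\emph{Off-diagonal positivity.} Let $Y$ be uniformly distributed on the absorbing
states, and put
\[
S(z)\triangleq\E\,\tilde G_Y(z)=\E\bigl[\dist(Y,\Can)\ind_{\{Y>z\}}\bigr]/(1-b).
\]
The function $S$ is continuous and nonincreasing. Every gap of $\Can$ has absorbing
intervals at both ends, and all states outside $[0,1]$ are absorbing. Therefore
$S(z)\ne S(x)$ whenever $x\in\Can$ and $z\ne x$.

Let $N^0_x$ and $N^1_x$ be the laws of $Y\ind_{\{Y>x\}}$ and $Y\ind_{\{Y<x\}}$.
They are weakly continuous in $x$. Define the $\beta$-discounted project by
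\[
\kappa^a_x=\frac b\beta\,\tilde\kappa^a_x+\Bigl(1-\frac b\beta\Bigr)N^a_x,\qquad
c(x,a)=\tilde c(x,a)+a(\beta-b)S(x),\qquad r=w .
\]
It is Feller, and $0=c(x,0)<c(x,1)$. Since $0\in\Can$, we have $\tilde G_0\equiv0$. Thus
\[
N^0_x\bigl(\tilde G_\cdot(z)\bigr)=S(x\vee z),\qquad
N^1_x\bigl(\tilde G_\cdot(z)\bigr)=S(z)-S(x\vee z).
\]
Substitution in the evaluation equation gives
\[
G_x(z)=\tilde G_x(z)+\frac{\beta-b}{1-\beta}\,S(z),\qquad
g_x(z)=\tilde g_x(z)+(\beta-b)\,|S(x)-S(z)| .
\]
The laws $N^a_x$ are carried by states at which $\tilde J^w$ vanishes, so
$F=\tilde J^w$ and $f=\tilde\jmath^{\,w}$. Hence (PCLI1) holds with
$\X_{\rm exc}=\Can$, and (PCLI2) holds with $m\equiv0$. Here $r_m=0$, so both forms
of the third condition fail by Proposition~\ref{p:canon}.

\emph{Failure of threshold-indexability.} Suppose that the project were
threshold-indexable. By Theorem~\ref{t:nm}(b), its Whittle index would be
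continuous and would vanish off $\Can$, hence everywhere. For each $\lambda>0$,
passivity would be optimal in all states, so $V^*_\lambda\equiv0$. Then
$v^*_\lambda(x_\varnothing)=\frac12-\lambda c(x_\varnothing,1)$. This is positive
for small $\lambda$, a contradiction.
\end{proof}

\subsection{Positive marginal work at the discount factor \texorpdfstring{$1/\sqrt2$}{1/sqrt 2}}
\label{s:crit}

We now take $c(x,a)=a$ and require $g>0$ everywhere. A plain binary search fails
this requirement. We replace it by a search whose steps are much longer than the
interval that still contains the threshold. Put
\[
s\triangleq1/\sqrt2,\qquad\rho_t\triangleq1+t/4,\qquad\varepsilon_t\triangleq100^{-t-1}.
\]
All discounted metrics below have discount factor $s$.

\subsubsection{Cells and windows}

A \emph{$t$-window} of a compact interval $C$ is obtained by extending $C$ by
$\rho_t|C|$ at one end, the \emph{short end}, and by $\sqrt2\rho_t|C|$ at the other.
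For a compact interval $R$, let $R^1$ and $R^0$ be its leftmost and rightmost
subintervals of length $s|R|$.

\begin{lemma}[Subdivision]
\label{l:sub}
Let $R$ be a $t$-window of $C$. There is an interior point $p$ of $C$ that cuts it
into a left part and a right part with the following properties. The left part has
a $(t+1)$-window inside $R^1$, and the right part has a $(t+1)$-window inside $R^0$.
The part at the short end has length $s\rho_t|C|/\rho_{t+1}$.
\end{lemma}

\begin{proof}
Write $\rho=\rho_t$ and $\rho'=\rho+1/4$. By scaling and reflection, assume that
$C=[0,1]$ and $R=[-\sqrt2\rho,1+\rho]$. Since $(1-s)(1+\sqrt2)=s$,
\[
R^1=[-\sqrt2\rho,\ (1-s)\rho+s],\qquad R^0=[1-s-s\rho,\ 1+\rho].
\]
Take $p=1-s\rho/\rho'$. Since $4/5\le\rho/\rho'<1$, we have
$1-s<p\le1-4s/5<s-1/4$.

The right part $[p,1]$ has the $(t+1)$-window $[p-s\rho,\ 1+\rho]$, which lies in
$R^0$. The left part $[0,p]$ has the $(t+1)$-window $[-\sqrt2\rho'p,\ p+\rho'p]$.
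Here $\rho'p=(1-s)\rho+1/4\le\rho$ and $p+\rho'p<(1-s)\rho+s$, so this window lies
in $R^1$.
\end{proof}

Start with $C_\varnothing=[0,1]$ and its $0$-window $R_\varnothing=[-1,1+\sqrt2]$.
Given $C_i$ and $R_i$, with $|i|=t$, let $p_i$ be the point in Lemma~\ref{l:sub}.
Contract each part, together with its window, by the factor $1-\varepsilon_t$ about
the midpoint of the part. Call the results $(C_{i1},R_{i1})$ on the left and
$(C_{i0},R_{i0})$ on the right. With $D_i\triangleq|R_i|$, we have
\begin{equation}
\label{e:geom}
R_{ia}\subset R_i^a,\qquad p_i\in R_i^0\cap R_i^1,\qquad
D_i\le s^tD_\varnothing,\qquad|C_i|\le D_i/\rho_t .
\end{equation}
The short end of $R_\varnothing$ is on the left, so
\begin{equation}
\label{e:first}
(1-\varepsilon_0)D_1/D_\varnothing\ge(1-\varepsilon_0)|C_1|=(1-\varepsilon_0)^2\,4s/5>1/2 .
\end{equation}

Let $\Can\triangleq\bigcap_t\bigcup_{|i|=t}C_i$, and let $\sigma$ be Lebesgue
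measure restricted to $\Can$. Then
\[
\sigma(C_i)=|C_i|\prod_{n\ge t}(1-\varepsilon_n)>0 .
\]
The points $p_i$ are distinct, and none belongs to the compact set $\Can$.

\subsubsection{The dynamics}

We make room for two nodes at each $p_i$. Define
\[
\Theta(\xi)\triangleq\xi+2\sum_{i:\,p_i<\xi}4^{-|i|},\qquad
\Lambda(z)\triangleq\sup\{\xi:\Theta(\xi)\le z\}.
\]
The increasing map $\Theta$ has a jump of length $2\cdot4^{-|i|}$ at $p_i$. Let
$I_i^-$ and $I_i^+$ be the two open halves of the interval that it skips, with
nodes $x_i^-$ and $x_i^+$. On both halves, $\Lambda=p_i$. Let $\X=[-3,7]$, which
contains $\Theta(R_\varnothing)\subset[-1,7]$. Add one more interval,
$I_\dagger=(-3,-2)$, with node $x_\dagger=-5/2$. Apply \eqref{e:interp} with the
following data.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item On $I_i^\pm$, the tent has height $1-\varepsilon_{|i|}$. To sample from
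$\hat\kappa^a_{i,\pm}$, draw $\xi$ uniformly from $R_i^a$. Move to $x_{ia}^\pm$ if
$\xi\in R_{ia}$, and to the absorbing state $\Theta(\xi)$ otherwise.
\item On $I_\dagger$, the tent has height $1$. The law $\hat\kappa^0_\dagger$ is the
point mass at $x_\varnothing^+$, and $\hat\kappa^1_\dagger$ is the law of
$\Theta(\xi)$ for $\xi$ uniform on $R_\varnothing$.
\end{enumerate}
We write $\psi$ for the sum of the tents.

\begin{lemma}
\label{l:gpos}
These kernels are weakly continuous. With $c(x,a)=a$, we have $g_x(z)>0$ for all
$x\in\X$ and $z\in\R$.
\end{lemma}

\begin{proof}
The interval $I_i^\pm$ and the supports of its two laws lie in $\Lambda^{-1}(R_i)$.
This is an interval of length $D_i+2\sum_{p_{i'}\in R_i}4^{-|i'|}$. The window $R_i$
meets $\Can$, its length tends to zero as $|i|\to\infty$, and each $p_{i'}$ has
positive distance from $\Can$. So, for fixed $n$ and large $|i|$, the sum involves
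only words with $|i'|>n$ and is at most $2^{-n}$. The diameter condition of
Section~\ref{s:interp} follows.

Fix $z$. Put $\xi=\Lambda(z)$, $H(x)=(1-s)G_x(z)\in[0,1]$, and
$h(R)=|R\cap(\xi,\infty)|/|R|$. At absorbing states, $H(x)=\ind_{\{x>z\}}$ and
$g_x(z)=1$. Define $\bar H=H$ at these states, and $\bar H(x_i^\pm)=h(R_i)$. Then
$\hat\kappa^a_{i,\pm}(\bar H)=h(R_i^a)$. Moreover,
\begin{equation}
\label{e:ramp}
s\,h(R_i^0)\le h(R_i)\le1-s+s\,h(R_i^1).
\end{equation}
By \eqref{e:geom}, the left inequality is an equality if $\xi\ge p_i$, and the right
one is an equality if $\xi\le p_i$.

Let $x=x_i^\pm$, $t=|i|$ and $a=a_z(x)$. If $a=0$ then $\xi\ge p_i$, and if $a=1$
then $\xi\le p_i$. Hence
\begin{align*}
\bar H(x)&=(1-s)a+s\,\hat\kappa^a_{i,\pm}(\bar H),\\
H(x)&=(1-s)a+s\,\hat\kappa^a_{i,\pm}(H)+s\varepsilon_t\bigl(H(x)-\hat\kappa^a_{i,\pm}(H)\bigr).
\end{align*}
Let $e_t\le1$ be the maximum of $|H-\bar H|$ over the nodes with $|i|=t$. Then
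$e_t\le s(\varepsilon_t+e_{t+1})$, so
$e_t\le\sum_{n\ge0}s^{n+1}\varepsilon_{t+n}\le\varepsilon_t$.

For any $x\in I_i^\pm$, \eqref{e:interpdiff} and \eqref{e:ramp} now give
\begin{align*}
(1-s)g_x(z)
&\ge(1-s)(1-\psi(x))+\psi(x)\bigl[1-s+s\,h(R_i^1)-s\,h(R_i^0)\bigr]-2se_{t+1}\\
&\ge(1-s)\varepsilon_t-2s\varepsilon_{t+1}>0 .
\end{align*}
For $x\in I_\dagger$, both laws give $\bar H$ the mean $h(R_\varnothing)$. Hence
$(1-s)g_x(z)\ge1-s-s\varepsilon_0>0$.
\end{proof}

\subsubsection{A nontrivial null reward}

Put $P_t\triangleq\prod_{n<t}(1-\varepsilon_n)/(1-s\varepsilon_n)$. These numbers
are bounded away from zero. Define $w(x,0)=0$ and
\[
w(x,1)\triangleq
\begin{cases}
\pm\,\psi(x)\,\sigma(C_{i0})/(P_{t+1}D_i),&x\in I_i^\pm,\ |i|=t,\\
s\,\psi(x)\,\sigma(C_\varnothing)/D_\varnothing,&x\in I_\dagger,\\
0,&x\text{ absorbing}.
\end{cases}
\]

\begin{lemma}
\label{l:null}
The function $w$ is a nontrivial null reward. With $\xi=\Lambda(z)$ and $t=|i|$,
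\begin{align}
\label{e:Jw}
J^w_{x_i^\pm}(z)&=\pm\,\frac{\sigma(C_i\cap(\xi,\infty))}{P_tD_i},\\
\label{e:jw}
j^w_x(z)&=\pm\,\psi(x)\,
\frac{\sigma(C_{i0}\cap(-\infty,\xi])+\sigma(C_{i1}\cap(\xi,\infty))}{P_{t+1}D_i},
\qquad x\in I_i^\pm .
\end{align}
\end{lemma}

\begin{proof}
By \eqref{e:geom}, $\sigma(C_{i0})/D_i\le1/\rho_t\to0$, so $w$ is continuous. At
absorbing states, $J^w$ and $j^w$ vanish. Let $W$ be zero at those states and equal
to the right side of \eqref{e:Jw} at $x_i^\pm$. It is bounded. The law
$\hat\kappa^a_{i,\pm}$ gives $x_{ia}^\pm$ the probability $D_{ia}/(sD_i)$, so
\begin{equation}
\label{e:kW}
s\,\hat\kappa^a_{i,\pm}(W)=\pm\,\frac{\sigma(C_{ia}\cap(\xi,\infty))}{P_{t+1}D_i}.
\end{equation}
With $a=a_z(x_i^\pm)$, the evaluation equation at $x_i^\pm$ therefore reads
\[
(1-s\varepsilon_t)W(x_i^\pm)=\pm\,(1-\varepsilon_t)\,
\frac{a\,\sigma(C_{i0})+\sigma(C_{ia}\cap(\xi,\infty))}{P_{t+1}D_i}.
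\]
The numerator equals $\sigma(C_i\cap(\xi,\infty))$ both when $a=1$ and $\xi\le p_i$,
and when $a=0$ and $\xi\ge p_i$. So the equation holds, by the definition of
$P_{t+1}$. This proves \eqref{e:Jw}. Formula \eqref{e:jw} follows from
\eqref{e:interpdiff} and \eqref{e:kW}.

For $z=x\in I_i^\pm$ we have $\xi=p_i$, and \eqref{e:jw} vanishes. For
$x\in I_\dagger$ we have $\Lambda(x)<0$, and
$j^w_x(x)=w(x,1)-s\psi(x)J^w_{x_\varnothing^+}(x)=0$. Finally, \eqref{e:jw} is
positive at $x=x_i^+$ and $z=-2$, so $w$ is nontrivial.
\end{proof}

\subsubsection{Failure of indexability}

\begin{theorem}[Sharpness of $1/\sqrt2$]
\label{t:crit}
Let $\beta\in[1/\sqrt2,1)$, and let $m$ be any continuous, strictly increasing
function on a compact interval $\X$. There is a $\beta$-discounted Feller project on
$\X$ with $c(x,a)=a$, with $g_x(z)>0$ for all $x$ and $z$, and with MP index $m$,
that is neither indexable nor thresholdable. It violates \textup{(PCLI3a)} and
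\textup{(PCLI3b)}.
\end{theorem}

\begin{proof}
By an affine change of state and Lemma~\ref{l:restart}, we may assume that
$\X=[-3,7]$ and $\beta=s$. Use the kernels above and the reward
\[
r=r_m+Mw,
\]
where $M>0$ will be large. By Proposition~\ref{p:canon} and Lemmas~\ref{l:gpos}
and~\ref{l:null}, the project is Feller, has $g>0$ and MP index $m$, and violates both
forms of the third condition.

Let $\mathcal Y$ consist of the nodes $x_i^+$ and the absorbing states in $[-1,7]$.
It is closed under both actions, and both actions move $x_\dagger$ into it. On
$\mathcal Y$, every threshold $z\le-2$ gives the always-active policy, and
$j^w_x(-2)\ge0$.

\emph{A low price.} Let $\lambda_1=m(-2)$. For $x\in\mathcal Y$, \eqref{e:canon} gives
\[
f_x(-2)-\lambda_1g_x(-2)=\int_{-2}^xg_x\dd m+Mj^w_x(-2)\ge0 .
\]
So the always-active policy is optimal on $\mathcal Y$. Consequently
\[
v^*_{\lambda_1}(x_\dagger)=f_{x_\dagger}(x_\dagger)-\lambda_1g_{x_\dagger}(x_\dagger)
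=\bigl(m(-5/2)-m(-2)\bigr)g_{x_\dagger}(x_\dagger)<0 .
\]

\emph{A high price.} Choose $\mu>0$ so that $j^w_x(-2)\ge2\mu$ at both
$x=x_\varnothing^+$ and $x=x_1^+$. Let $\hat V$ and $\hat v$ be the optimal value and
the optimal action difference for the net reward $w(x,a)-\mu a$. At absorbing states,
$\hat V=0$. By \eqref{e:comp}, the value of an SD policy from $x_\varnothing^+$ is
\[
\frac{\sigma(C_\varnothing)}{D_\varnothing}
-\E\sum_{t\ge0}s^t\bigl[(1-A_t)\,j^w_{X_t}(-2)+\mu A_t\bigr].
\]
All terms of the sum are nonnegative. If $A_0=0$, the first term is at least $2\mu$.
If $A_0=1$, the first term is $\mu$, and the next state is $x_1^+$ with probability
$(1-\varepsilon_0)D_1/(sD_\varnothing)$. There the bracket is at least $\mu$ under
either action. By \eqref{e:first}, the expectation is at least $3\mu/2$ in both
cases. Hence
\[
\hat v(x_\dagger)=w(x_\dagger,1)-\mu-s\hat V(x_\varnothing^+)\ge(3s/2-1)\mu>0 .
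\]

Put $\lambda_2=\mu M$. As $M\to\infty$, we have $r/M\to w$ uniformly, so
$v^*_{\lambda_2}(x_\dagger)/M\to\hat v(x_\dagger)$. Fix $M$ so large that
$v^*_{\lambda_2}(x_\dagger)>0$ and $\lambda_2>m(7)$.

At $x_\dagger$, passivity is uniquely optimal at the price $\lambda_1$, and activity
is uniquely optimal at the higher price $\lambda_2$. So the project is not indexable.
At the absorbing state $7>x_\dagger$, we have
$v^*_{\lambda_2}(7)=m(7)-\lambda_2<0$. So it is not thresholdable.
\end{proof}

\subsection{The Radon--Nikodym identity under the average criterion}

The two copies of each node carry opposite null rewards. A threshold policy cannot
gain from this, but a policy that distinguishes the copies can.

\begin{theorem}[Sharpness under the average criterion]
\label{t:avgneg}
Consider the long-run average criterion.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item For every $\delta\in(0,1-1/\sqrt2\,]$ there is a $\delta$-minorized Feller
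project with $c(x,a)=a$ that satisfies \textup{(PCLI1)} without exceptional states,
\textup{(PCLI2)} with $m$ strictly increasing, and \textup{(PCLI3a)}. It violates
\textup{(PCLI3b)} and is neither indexable nor thresholdable. At every price in
$m(\X)$, no threshold policy attains the optimal gain.
\item For every $\delta\in(0,1/2)$ there is a $\delta$-minorized Feller project that
satisfies \textup{(PCLI1)} with exceptional states, \textup{(PCLI2)} and
\textup{(PCLI3a)}. It violates \textup{(PCLI3b)} and is not threshold-indexable.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), apply Lemma~\ref{l:restart} to the $s$-discounted project of
Theorem~\ref{t:crit}, with $\beta'=1$ and
$\nu=\frac12(\delta_{x_\varnothing^+}+\delta_{x_\varnothing^-})$. The result is
$(1-s)$-minorized, hence $\delta$-minorized. It has the same $f$, $g$ and
$v^*_\lambda$. It remains to prove (PCLI3a) and the statement about gains.

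By \eqref{e:Jw}, $\int J^w_x(z)\,\nu(\mathrm dx)=0$ for every $z$. By
Lemma~\ref{l:reg}(a), the same holds for the $z^-$-policies. So every threshold
policy has the same gain for $r$ as for $r_m$. Averaging
$\mathrm dJ^{r_m}_x=m\dd G_x$ over the two atoms of $\nu$ gives (PCLI3a).

It also follows that the net gain of a threshold policy is at most
$\|r_m\|_\infty+|\lambda|$. The policy that is active exactly at the nodes $x_i^+$ has
net gain at least
\[
\frac{(1-s)M\sigma(C_\varnothing)}{2D_\varnothing}-\|r_m\|_\infty-|\lambda| .
\]
For large $M$, this exceeds $\|r_m\|_\infty+|\lambda|$ at every $\lambda\in m(\X)$.

For (b), apply Lemma~\ref{l:restart} to the project of Theorem~\ref{t:exc}, with
$\beta=1-\delta$, $\beta'=1$, and $\nu$ the point mass at $0$. In that project
$F_0\equiv0$, so every threshold policy has reward gain zero. Since $m\equiv0$,
(PCLI3a) holds. The other claims depend only on $f$, $g$ and $v^*_\lambda$.
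\end{proof}

\begin{remark}[Why the two identities differ]
In \cite{nm26}, (PCLI3b) is imposed separately because the average marginal resource
may have unbounded variation in the threshold. Theorem~\ref{t:avgneg}(a) exhibits a
different obstruction. There $g_x$ is a difference of two bounded monotone functions.
The obstruction is that (PCLI3a) constrains only an average over initial states, and
opposite defects can cancel in that average.
\end{remark}

\section{Conclusions}
\label{s:concl}

For Feller projects on a compact interval, the third PCL-indexability condition is
redundant exactly for $\beta<1/\sqrt2$ when there are no exceptional states or the
resource is time. In general it is redundant exactly for $\beta\le1/2$. Within these
ranges, given marginal-resource positivity, threshold-indexability is equivalent to
continuity and monotonicity of the MP index. Outside them, those two conditions do not
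guarantee it. The same classification holds for $\delta$-minorized projects under the
average criterion, with $\beta=1-\delta$, and there the Radon--Nikodym identity does
not repair the failure.

These are worst-case statements over the Feller class. The counterexamples use random
transitions, and their data are only shown to be continuous. We have not determined the
critical discount factors for deterministic or smooth projects. Unbounded state spaces
and average-criterion models without minorization, such as the Kalman-filter bandit, are
also outside the results proved here.

\end{document}
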